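# A Short Proof that Single-Commodity Hose Separation is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-commodity robust network design with Hose demands, an undirected network must route every balanced vector of supplies and demands that obeys given bounds at the nodes. Cacchiani, Jünger, Liers, Lodi and Schmidt proved that separating the cut-set inequalities of this problem is NP-hard, and that testing given capacities for feasibility is co-NP-complete. Their proof rests on the hardness of minimum expansion. We give a direct reduction from Partition whose correctness is a one-line identity. A second direct reduction, from Stable Set, adds a single node to a padded input graph. It yields hardness in the strong sense, even if all node intervals are $[-1,1]$. Neither proof uses the hardness of any cut problem.

## 1 Introduction

We are given an undirected network with edge capacities and an interval of possible supplies or demands at each node. Can the network route every balanced choice of values from these intervals? If not, some cut has too little capacity, and a cutting plane algorithm for designing the network needs to find such a cut. Cacchiani, Jünger, Liers, Lodi and Schmidt [2] study this question for the single-commodity robust network design problem (sRND). Their main complexity result [2, Theorem 11] says that finding the cut is NP-hard and that the feasibility question is co-NP-complete. This is the theorem that we reprove.

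Several related models are known to be hard. Chekuri, Shepherd, Oriolo and Scutellà [3] treat the single-source Hose model in undirected graphs by a reduction from expansion. Atamtürk and Zhang [1] prove that separation is NP-hard for two-stage robust flows, and Minoux [12] considers general polyhedral demand sets. Node intervals also describe bookings in gas networks. Hayn [9] studies their complexity for capacitated linear flows, and Thürauf [14] gives a reduction from Partition for nonlinear potential-based flows. Partition is also the starting point of Papadimitriou's hardness proof for normalized cuts, published by Shi and Malik [13].

The proof in [2] has two parts. It first determines the right hand side of a cut-set inequality, using an algorithm that builds a worst-case scenario and a dual solution that certifies it. It then cites the NP-hardness of minimum expansion. The shortest earlier proof of the cited fact that we know is due to Kaibel [10, Theorem 2]. It is brief, but it starts from unweighted maximum cut, whose hardness takes further reductions by Garey, Johnson and Stockmeyer [7].

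**Our contribution.** We replace this chain by a single reduction from Partition, in which the slack of a cut-set inequality factors as $x(h-1-x)$. This proves [2, Theorem 11] as stated (Theorem 5). The right hand sides are found by intersecting two intervals, without an algorithm or duality.

The reduction in [2] uses only the intervals $[-1,1]$, although the statement does not mention this. To lose nothing, we also prove strong hardness for this special case, directly from Stable Set (Theorem 6). The only external facts that we use are the max-flow min-cut theorem [4] and the NP-completeness of the following two problems [11, 6].

- *Partition.* Given positive integers $a_1,\dots,a_n$ with an even sum $2h$, decide whether some of them sum to $h$.
- *Stable Set.* Given a graph on $m$ nodes and an integer $1\le q\le m$, decide whether the graph has $q$ pairwise non-adjacent nodes.

Our constructions borrow three ideas. The product weights $a_ia_j$ come from Karp's reduction of Partition to weighted maximum cut [11]. Kaibel [10], extending [7], complements a graph so that its worst cuts are balanced. Expressing a quadratic function of a node set as a cut by means of an extra node is a standard device that goes back to Hammer [8]. What we add is their combination into direct reductions for the Hose model.

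**General notation and problem definition.** Let $G=(V,E)$ be an undirected graph with capacities $u\in\mathbb Q^E_{\ge0}$. For $S\subseteq V$, let $\delta(S)$ be the set of edges with exactly one end in $S$. For a vector $z$ and an index set $I$, we write $z(I):=\sum_{i\in I}z_i$.

A *scenario* is a vector $b\in\mathbb R^V$ with $b(V)=0$. A *$b$-flow* assigns values $f_{ij},f_{ji}\ge0$ with $f_{ij}+f_{ji}\le u_{ij}$ to each edge $\{i,j\}$, such that the net outflow of every node $i$ is $b_i$. An *uncertainty set* $\mathfrak D$ is a non-empty finite set or polytope of scenarios. We call $u$ *feasible* if a $b$-flow exists for every $b\in\mathfrak D$. The sRND problem asks for feasible integer capacities of minimum cost. The costs play no role here.

**Organisation of the article.** Section 2 recalls the classical link between feasibility and cuts, together with its consequence for finite scenario lists. Section 3 treats Hose demands and contains both reductions.

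## 2 Cut-Set Inequalities and Finite Scenario Lists

The surplus of a node set $S$ can only leave through $\delta(S)$, and a deficit can only be supplied through the same edges. This gives a necessary condition for feasibility.

**Definition 1.** *The* cut-set inequality *of $S\subseteq V$ is*

$$u(\delta(S))\ \ge\ R_S:=\max_{b\in\mathfrak D}|b(S)|. \tag{CS$_S$}$$

*Its* slack *is $u(\delta(S))-R_S$. The* separation problem *is to find a set $S$ with negative slack or to report that there is none.*

Since $b(V\setminus S)=-b(S)$, the sets $S$ and $V\setminus S$ give the same inequality. The inequalities are also sufficient. This is Gale's theorem [5], which appears as [2, Theorem 2]. We include its standard proof for completeness.

**Theorem 2** ([5]). *The capacities $u$ are feasible if and only if they satisfy all cut-set inequalities.*

*Proof.* Fix a scenario $b$ and let $b^+$ and $b^-$ be its positive and negative parts. Join a new source $\sigma$ to each node $i$ with $b_i>0$ by an edge of capacity $b_i^+$. Join each node $i$ with $b_i<0$ to a new sink $\tau$ by an edge of capacity $b_i^-$. A $\sigma$-$\tau$-flow of value $b^+(V)=b^-(V)$ saturates all new edges, so it exists if and only if $G$ has a $b$-flow. For $S\subseteq V$, the cut defined by $S\cup\{\sigma\}$ has capacity

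$$u(\delta(S))+b^+(V\setminus S)+b^-(S)\ =\ b^+(V)+u(\delta(S))-b(S). \tag{1}$$

The maximum value of a $\sigma$-$\tau$-flow equals the minimum capacity of such a cut [4]. Hence a $b$-flow exists if and only if $u(\delta(S))\ge b(S)$ for all $S$. Apply this to all $b\in\mathfrak D$, and to both $S$ and $V\setminus S$. □

By (1), one minimum cut computation minimizes $u(\delta(S))-b(S)$ for a fixed scenario. Running it for each scenario gives the positive result of [2, Theorem 7].

**Corollary 3.** *If $\mathfrak D$ is given as a finite list, the separation problem can be solved by $|\mathfrak D|$ minimum $\sigma$-$\tau$-cut computations, each on $|V|+2$ nodes and at most $|E|+|V|$ edges.* □

## 3 Robust Network Design with Hose Demands

For rational bounds $b^{min}\le b^{max}$, the single-commodity Hose polytope of [2] is

$$\mathfrak H:=\{\,b\in\mathbb R^V \mid b^{min}\le b\le b^{max},\ b(V)=0\,\}.$$

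It is non-empty exactly if $b^{min}(V)\le0\le b^{max}(V)$. We assume this easily checked condition, as there is nothing to route otherwise. From now on, $\mathfrak D=\mathfrak H$, and the input consists of $G$, $u$ and the bounds.

### 3.1 The Right Hand Side of a Cut-Set Inequality

The values of $b$ inside and outside of $S$ interact only through the balance equation. This observation gives the following lemma, which contains the formula of [2, Theorem 10].

**Lemma 4.** *For every $S\subseteq V$,*

$$\{b(S)\mid b\in\mathfrak H\}=\big[b^{min}(S),\,b^{max}(S)\big]\cap\big[-b^{max}(V\setminus S),\,-b^{min}(V\setminus S)\big].$$

*In particular, $R_S$ is computable in polynomial time. If each node $i$ has a symmetric interval $[-d_i,d_i]$, then $R_S=\min\{d(S),\,d(V\setminus S)\}$.*

*Proof.* Subject to the node bounds alone, $b(S)$ ranges over the first interval and, independently, $-b(V\setminus S)$ ranges over the second. The equation $b(V)=0$ says that these two numbers coincide. □

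### 3.2 Complexity of Separating Cut-Set Inequalities

With symmetric intervals, the requirement of a cut is the *minimum* of the weights of its two sides. On a complete graph, we can make its capacity the *product* of these weights. The ratio of capacity to requirement is then proportional to the weight of the heavier side, so the most evenly split cuts fail first. We choose the scale so that only an exactly even split fails.

**Theorem 5** ([2, Theorem 11]). *For Hose demands, the separation problem for cut-set inequalities is NP-hard, and deciding whether given capacities are feasible is co-NP-complete.*

*Proof.* By Theorem 2 and Lemma 4, infeasibility is certified by a set with negative slack, and the certificate can be checked in polynomial time. So the feasibility problem is in co-NP.

Let $a_1,\dots,a_n$ be a Partition instance with sum $2h$. On the complete graph with node set $V=\{1,\dots,n\}$, put

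$$u_{ij}:=a_ia_j,\qquad b_i^{max}:=(h+1)a_i,\qquad b_i^{min}:=-(h+1)a_i .$$

These data are computable in polynomial time. Consider $S\subseteq V$ and let $x:=a(S)$. After replacing $S$ by its complement if necessary, $x\in\{0,1,\dots,h\}$. By Lemma 4, the slack of $S$ is

$$u(\delta(S))-R_S\ =\ x(2h-x)-(h+1)x\ =\ x(h-1-x).$$

This is negative if and only if $x=h$. Thus a violated cut-set inequality exists if and only if the Partition instance has a solution. By Theorem 2, this is also equivalent to $u$ being infeasible. □

### 3.3 Strong Hardness with Unit Intervals

The previous reduction relies on large numbers. To avoid them, we give all nodes weight one, so that all bisections of the complete graph are equally critical. We then move capacity in a way that helps every cut except those that come from stable sets.

**Theorem 6.** *Both statements of Theorem 5 hold even if every node has the interval $[-1,1]$ and all capacities have numerators and a common denominator of at most $|V|^2$. In particular, they hold in the strong sense.*

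*Proof.* Membership in co-NP was shown above. For hardness, take a Stable Set instance with $m$ nodes and target size $q$. Add $m-q$ isolated nodes and a disjoint clique on $q+1$ nodes, and let $k:=m+1$. This raises the maximum size of a stable set by exactly $k-q$. We therefore have to decide whether the resulting graph $F$, whose node set $W$ has size $2k-1$, contains a stable set of size $k$.

Let $G$ be the complete graph on $V:=W\cup\{t\}$, where $t$ is a new node. Start with weight one on every edge of $G$. For each edge $\{i,j\}$ of $F$, remove the unit from $\{i,j\}$ and add one unit to each of $\{i,t\}$ and $\{j,t\}$. Call the resulting weights $w$. Give every node the interval $[-1,1]$ and set

$$u:=w/\lambda,\qquad\text{where }\lambda:=k+1/k .$$

The construction takes polynomial time. Since $u=kw/(k^2+1)$ and $0\le w_e\le 2k-1$ for every edge $e$, the capacities have the claimed size.

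By taking complements, it suffices to consider sets $S\subseteq W$. The empty set has slack zero, so let $s:=|S|\ge1$. Let $e(S)$ be the number of edges of $F$ with both ends in $S$. The modification for an edge of $F$ raises the weight of $\delta(S)$ by two if both of its ends lie in $S$, and leaves that weight unchanged otherwise. Hence

$$w(\delta(S))=s(2k-s)+2e(S).$$

By Lemma 4, the smaller of the factors $s$ and $2k-s$ is $R_S$, so $1\le R_S\le k$. The larger factor is $k+|s-k|$. Therefore

$$\lambda\,\big(u(\delta(S))-R_S\big)\ =\ \Big(R_S\,|s-k|+2e(S)\Big)-\frac{R_S}{k}.$$

The term in large parentheses is a non-negative integer, and $0<R_S/k\le1$. So the slack is negative if and only if that integer is zero, that is, if and only if $s=k$ and $e(S)=0$. The violated cut-set inequalities are thus exactly those given by the stable sets of size $k$ in $F$. By Theorem 2, $u$ is feasible if and only if there is no such set. □

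## References

[1] A. Atamtürk and M. Zhang. Two-stage robust network flow and design under demand uncertainty. *Oper. Res.*, 55(4):662–673, 2007.

[2] V. Cacchiani, M. Jünger, F. Liers, A. Lodi, and D. R. Schmidt. Single-commodity robust network design with finite and Hose demand sets. Technical report, Universität zu Köln, March 2014. Journal version in *Math. Program.*, 157(1), 2016. Theorem numbers refer to the report.

[3] C. Chekuri, F. B. Shepherd, G. Oriolo, and M. G. Scutellà. Hardness of robust network design. *Networks*, 50(1):50–54, 2007.

[4] L. R. Ford and D. R. Fulkerson. Maximal flow through a network. *Canadian J. of Mathematics*, 8:399–404, 1956.

[5] D. Gale. A theorem on flows in networks. *Pacific J. of Mathematics*, 7:1073–1082, 1957.

[6] M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.

[7] M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3):237–267, 1976.

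[8] P. L. Hammer (Ivănescu). Some network flow problems solved with pseudo-Boolean programming. *Oper. Res.*, 13(3):388–399, 1965.

[9] C. Hayn. *Computing Maximal Entry and Exit Capacities of Transportation Networks*. Ph.D. thesis, Friedrich-Alexander-Universität Erlangen-Nürnberg, 2016.

[10] V. Kaibel. On the expansion of graphs of 0/1-polytopes. arXiv:math/0112146, 2001.

[11] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum Press, 1972.

[12] M. Minoux. Robust network optimization under polyhedral demand uncertainty is NP-hard. *Discrete Applied Mathematics*, 158(5):597–603, 2010.

[13] J. Shi and J. Malik. Normalized cuts and image segmentation. *IEEE Trans. on Pattern Analysis and Machine Intelligence*, 22(8):888–905, 2000.

[14] J. Thürauf. Deciding the feasibility of a booking in the European gas market is coNP-hard. *Annals of Operations Research*, 318:591–618, 2022.
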